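# Fair Model-Based Clustering at Constant Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair clustering asks that all sensitive groups be spread over the clusters in the same way. Algorithms with approximation guarantees achieve this by assigning each datum individually, using its sensitive attribute. Fair Model-based Clustering (FMC) instead uses the posterior of a finite mixture, which has few parameters and never reads the attribute, but it comes with no bound on the clustering cost. We prove that for two groups this restriction loses only a constant factor. Given any good $K$-means centers, changing the mixture weights alone makes the Gaussian posterior $\varepsilon$-fair at $O(1/\varepsilon^2)$ times the cost of the best perfectly fair clustering. The factor is independent of the sample size, the dimension and the number of clusters, and its order is optimal among all attribute-blind rules. The weights are found by giving one group a negative weight in the likelihood, or by a polynomial-time algorithm on a small sub-sample. These results hold in every metric space, and also for $K$-median. For three groups we prove that no such constant exists in general metric spaces, and that sharing components between clusters restores it.

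## Introduction

When a clustering is used to make decisions about people, it is often required that no sensitive group be concentrated in particular clusters (Chierichetti et al. 2017). The standard algorithms meet this requirement by solving a matching problem or a linear program over the whole dataset. Their output is a table of assignments. It does not cover new data, and it may separate two people who differ only in their sensitive attribute.

Park et al. (2026) proposed FMC to avoid such tables. FMC fits a finite mixture under a fairness constraint and assigns data by the posterior probabilities of the components. They showed that the fairness of this rule can be estimated from a sub-sample, and they evaluated its cost by experiments.

This leaves open whether a posterior can be both fair and accurate. An unrestricted assignment of $N$ data to $K$ clusters has $N(K-1)$ degrees of freedom. Once the components are fixed, a posterior has only $K-1$. A fair posterior always exists, since all data can be put in one cluster, but it is not clear that a useful one does.

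This paper answers the question for two groups, and shows that the answer changes for three. Our contributions are the following.

- For two groups, every stationary point of a *signed likelihood* is $\varepsilon$-fair. If it improves on a $K$-means initialization, its cost is within a constant factor of the unrestricted fair optimum. The factor has optimal order in $\varepsilon$ and in the group proportions (Theorems 2 and 3).
- We deduce a cost bound for the FMC estimator itself. We also give an algorithm that competes with unrestricted assignments at every fairness level, using about $K/\varepsilon^2$ sensitive labels (Corollary 4 and Theorem 7).
- For three groups in a general metric space, the loss can be $(\log K)^{1/2-o(1)}$, even with free centers. Tied mixtures have a loss independent of $K$ for any number of groups (Theorems 8 and 9).

## Review of Existing Fair Clustering Algorithms

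Earlier methods differ in the stage at which they impose fairness. (1) Pre-processing methods cluster small fair sets called fairlets (Chierichetti et al. 2017; Backurs et al. 2019). Kjærsgaard et al. (2024) fit a Gaussian mixture in this way. (2) In-processing methods optimize the centers together with one assignment per datum (Ziko et al. 2021; Kim et al. 2025; Lee et al. 2026). Cheng et al. (2026) obtain ratio arbitrarily close to $3$ for fractional fair $K$-means in fixed dimension. (3) Post-processing methods solve an assignment program for given centers (Bera et al. 2019). The guarantees in all three categories concern assignments that use each datum's attribute. Attribute-blind rules have mainly been studied in supervised learning (Lipton et al. 2018; Divol and Gaucher 2024).

The closest geometric results concern power diagrams, the hard limits of isotropic Gaussian posteriors. Weights can give the cells any prescribed masses under *one* measure (Aurenhammer et al. 1998). Topological methods give convex cells that are balanced for several measures, but with no control of the cost (Soberón 2012). Random partitions rarely separate nearby points, but they lose a factor that grows with $K$ (Calinescu et al. 2005). To our knowledge, no constant-factor guarantee against the fair optimum was known for mixture posteriors or power diagrams.

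Our upper bound combines the gradient identity behind Aurenhammer et al. (1998) with the idea of Ekeland's (1974) variational principle. The contrast between two and three groups has an analogue in optimal transport. Mass is balanced along the transport rays of a signed measure (Klartag 2017), while the corresponding statement for vector measures fails (Ciosmak 2021).

## Finite Mixture Models

Let $x_1,\dots,x_N$ lie in a metric space $(\mathcal X,\rho)$ and have sensitive attributes $s_i\in[M]$. Group $s$ has size $N_s$, proportion $w_s=N_s/N$ and empirical distribution $P_s$. We write $\mathbb E_s$ for expectation under $P_s$, and $\mathbb E=\sum_s w_s\mathbb E_s$. Fix $K\ge2$, $\varepsilon\in(0,1)$ and $z\in\{1,2\}$, where $z=1$ gives $K$-median and $z=2$ gives $K$-means.

A clustering consists of centers $\mu_1,\dots,\mu_K\in\mathcal X$ and a probability vector $\mathcal A(i)$ on $[K]$ for each datum. Clusters may be empty. Put

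$$
\mathrm{Cost}=\frac1N\sum_{i,k}\mathcal A(i)_k\,\rho(x_i,\mu_k)^z,\qquad a_{s,k}=\frac1{N_s}\sum_{i:s_i=s}\mathcal A(i)_k .
$$

With $a_s(S)=\sum_{k\in S}a_{s,k}$, we measure unfairness by

$$
\Gamma=\max_{s,s'}\frac12\sum_k|a_{s,k}-a_{s',k}|=\max_{s,s',\,S\subseteq[K]}\{a_s(S)-a_{s'}(S)\}.
$$

For two groups, $\Gamma$ is half the additive Gap of Kim et al. (2025). It is at least the Gap $\Delta=\max_k|a_{1,k}-a_{2,k}|$ used by FMC.

Let $\mathrm{OPT}_\gamma$ be the least cost of any clustering with $\Gamma\le\gamma$, and let $\mathrm{OPT}=\mathrm{OPT}_0$, which we assume is positive. We treat these minima as attained; otherwise one passes to a limit in the proofs. A clustering is *blind* if $\mathcal A(i)$ is a function of $x_i$ alone. The benchmarks $\mathrm{OPT}_\gamma$ are not restricted to blind clusterings.

### Assignment Map

A mixture with parameter $\Theta=(\boldsymbol\pi,\theta_1,\dots,\theta_K)$ and positive components $f(\cdot;\theta_k)$ defines the blind assignment

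$$
\psi_k(x;\Theta)=\frac{\pi_kf(x;\theta_k)}{\sum_l\pi_lf(x;\theta_l)} .
$$

A *location mixture* with scale $\tau>0$ has $f(x;\mu)=\exp(-\rho(x,\mu)^z/\tau)$. We omit normalizing constants, which does not change the set of possible posteriors. For $\mathcal X=\mathbb R^d$ and $z=2$, this is the isotropic Gaussian mixture of Park et al. (2026), with $\tau=2\sigma^2$.

## Learning a Fair Finite Mixture Model

We take $M=2$ until the last subsection.

### Fairness from a Signed Likelihood

Let $\ell_s(\Theta)=\mathbb E_s\log\sum_k\pi_kf(X;\theta_k)$. Define the *signed likelihood*

$$
L_\varepsilon(\Theta)=\ell_1(\Theta)-(1-\varepsilon)\,\ell_2(\Theta).
$$

Call $\Theta$ *weight-stationary* if, when $\pi_k$ is replaced by $\pi_ke^{\eta_k}/\sum_l\pi_le^{\eta_l}$, the gradient of $L_\varepsilon$ in $\boldsymbol\eta$ vanishes at $\boldsymbol\eta=0$. Every local maximizer over the closed simplex is weight-stationary. For fixed components, a maximizer exists by compactness.

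**Proposition 1.** *For any family of components, every weight-stationary $\Theta$ satisfies*

$$
a_{1,k}=(1-\varepsilon)\,a_{2,k}+\varepsilon\pi_k\qquad(k\in[K]).
$$

*Hence $\Delta\le\Gamma\le\varepsilon$, and $a_{1,k}\ge(1-\varepsilon)a_{2,k}$ in every cluster.*

*Proof.* Differentiation gives $\partial\ell_s/\partial\eta_k=a_{s,k}-\pi_k$, which yields the identity. Then $a_1-a_2=\varepsilon(\boldsymbol\pi-a_2)$, and both $\boldsymbol\pi$ and $a_2$ are probability vectors. ∎

Thus no constraint or Lagrange multiplier is needed. Moreover, $L_\varepsilon$ is a weighted sum over the data, so mini-batches give unbiased gradients of the whole objective.

### Cost of the Parametric Assignment Map

The signed likelihood rewards a poor fit to group 2, so one might expect it to destroy the clustering. Our main theorem shows that it does not. Let $W$ be the $z$-Wasserstein distance between $P_1$ and $P_2$. All remaining proofs are in the Appendix.

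**Theorem 2.** *Let $\Theta_0$ be a location mixture with uniform weights and arbitrary centers $\mu_k^0$, and put $C_0=\mathbb E\min_k\rho(X,\mu^0_k)^z$. Every location mixture $\Theta$ with the same scale $\tau$ and with $L_\varepsilon(\Theta)\ge L_\varepsilon(\Theta_0)$ satisfies*

$$
\mathrm{Cost}(\Theta)^{1/z}\le(C_0+\tau\log K)^{1/z}+\frac{3W}{\varepsilon}. \tag{1}
$$

*In particular, suppose that the initial centers are $\alpha$-approximate for clustering without fairness, that $\tau\log K\le\mathrm{OPT}$, and that $\Theta$ is also weight-stationary. Then*

$$
\Gamma(\Theta)\le\varepsilon,\qquad
\mathrm{Cost}(\Theta)\le\left((\alpha+1)^{1/z}+\frac{3}{\varepsilon\,(w_1w_2)^{1/z}}\right)^{z}\mathrm{OPT}.
$$

*Such a $\Theta$ exists with the same centers as $\Theta_0$.*

Global optimization is not required. The theorem covers any stationary point reached by ascent from $\Theta_0$, whether or not the centers move. By (1), fairness is almost free when $(W/\varepsilon)^z$ is small compared with $C_0$.

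No other blind rule has a better worst-case order.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\le1/32$ and all rational group proportions, there are a dataset on the real line and a number $K$ such that every blind clustering with $\Gamma\le\varepsilon$ has*

$$
\mathrm{Cost}\ge\frac{c}{w_1w_2\,\varepsilon^z}\,\mathrm{OPT}.
$$

The worst-case loss is therefore $\Theta\big(1/(w_1w_2\varepsilon^z)\big)$, both for arbitrary blind rules and for rules that only reweight a location mixture.

Theorem 2 also bounds the cost of the estimator that FMC aims to compute.

**Corollary 4.** *Let $\hat\Theta$ maximize the ordinary likelihood of an isotropic Gaussian mixture on $\mathbb R^d$ over $(\boldsymbol\pi,\boldsymbol\mu,\sigma)$, subject to $\Delta\le\varepsilon$. Then, for $z=2$,*

$$
\mathrm{Cost}(\hat\Theta)\le2K^{4/d}\Big(1+\frac3{\varepsilon\sqrt{w_1w_2}}\Big)^2\mathrm{OPT}.
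$$

The factor $K^{4/d}$ is bounded when $d\ge\log K$. The next corollary gives hard, convex clusters.

**Corollary 5.** *Let the data be distinct points of $\mathbb R^d$, and let $z=2$. For almost every choice of centers, there are $p_k\in[0,\infty]$ and a hard assignment of each $x_i$ to a minimizer of $\|x_i-\mu_k\|^2+p_k$ such that*

$$
\Gamma\le\varepsilon+\frac{K-1}{\min(N_1,N_2)},\qquad\sqrt{\mathrm{Cost}}\le\sqrt{C_0}+\frac{3W}\varepsilon .
$$

**Remark 6 (other families).** Suppose that $x\mapsto\log f(x;\theta)$ is $\kappa$-Lipschitz for every $\theta$. For multinoulli components with probabilities at least $\xi$, this holds in the Hamming metric with $\kappa=\log(1/\xi)$. The log-density of any mixture is then $\kappa$-Lipschitz. With $z=1$ we get $|L_\varepsilon-\varepsilon\ell_s|\le|\ell_1-\ell_2|\le\kappa W$. Hence $L_\varepsilon(\Theta)\ge L_\varepsilon(\Theta_0)$ implies $\ell_s(\Theta)\ge\ell_s(\Theta_0)-2\kappa W/\varepsilon$ for both groups.

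### Sub-Sample Learning

The following algorithm has an explicit running time and competes with $\mathrm{OPT}_\gamma$ for any $\gamma$.

> **Algorithm 1 (reweighting on a sub-sample).**
>
> **Input:** centers $\mu_1,\dots,\mu_K$; numbers $\gamma\ge0$, $\varepsilon$ and $\Lambda_0>0$; $n$ data drawn with replacement from each group.
>
> Set $T=\lceil(\log K)/\varepsilon\rceil$. For $\Lambda=\Lambda_0,2\Lambda_0,4\Lambda_0,\dots$, set $\tau=\Lambda/(\varepsilon T)$, make $\boldsymbol\pi$ uniform, and repeat the following $T$ times.
>
> 1. Compute $\hat a_1,\hat a_2$ on the sub-sample, and let $S=\{k:\hat a_{1,k}>\hat a_{2,k}\}$.
> 2. If $\hat a_1(S)-\hat a_2(S)\le\gamma+3\varepsilon/4$, return $(\boldsymbol\pi,\tau)$.
> 3. Multiply $\pi_k$ by $e^{-\varepsilon}$ for each $k\in S$, and renormalize.

**Theorem 7.** *Let $C_0$ be the nearest-center cost of the input centers, and put*

$$
\Lambda^*=\frac{C_0+400\,\varepsilon^{-z}\,\mathrm{OPT}_\gamma}{w_1w_2},\qquad J=1+\lceil\log_2(\Lambda^*/\Lambda_0)\rceil .
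$$

*Suppose that $\Lambda_0\le\Lambda^*$ and $n\ge c\,(K+\log(J/\delta))/\varepsilon^2$, where $c$ is a large absolute constant. With probability at least $1-\delta$, Algorithm 1 stops within $JT$ iterations, and on the full dataset its output satisfies*

$$
\Gamma\le\gamma+\varepsilon,\qquad\mathrm{Cost}\le C_0+4\Lambda^* .
$$

For $\alpha$-approximate centers, the cost is $O\big((\alpha+\varepsilon^{-z})/(w_1w_2)\big)\mathrm{OPT}_\gamma$. Any positive $\Lambda_0\le C_0$ is admissible, and $J$ can be bounded in advance from the diameter of the data. Given the centers, the algorithm uses $2nK$ distance evaluations and $O(nKJT)$ further operations.

### Multinary Sensitive Attributes

Theorem 2 holds in every metric space. With one more group it fails, however the mixture is trained.

**Theorem 8.** *There is an absolute constant $c>0$ such that, for infinitely many $K$, some finite metric space with three groups of equal size has both of the following properties.*

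*(i) A blind clustering with $K$ clusters has $\Gamma=0$ and $\mathrm{Cost}\le8$.*

*(ii) Every location mixture with $\Gamma\le1/10$ has $\mathrm{Cost}\ge c\sqrt{\log K/\log\log K}$, whatever its centers, weights, scale and number of components.*

By (i), the obstruction comes from the form of the posterior and not from blindness. It disappears if clusters may share components. For a row-stochastic $K\times K$ matrix $Q$, give cluster $l$ the weighted density $\sum_k\pi_kQ_{kl}f(\cdot;\mu_k)$ and the center $\mu_l$. The posterior of this *tied mixture* is $\sum_k\psi_k(x;\Theta)Q_{kl}$, and its number of parameters is still independent of $N$.

**Theorem 9.** *Let $M$ be arbitrary. Let $\Theta_0$ and $C_0$ be as in Theorem 2, and put $C=C_0+\tau\log K$. A linear program in $Q$ yields a tied mixture based on $\Theta_0$ with $\Gamma\le\varepsilon$ and*

$$
\mathrm{Cost}^{1/z}\le C^{1/z}+\frac{4(M+1)}{\varepsilon\,(\min_sw_s)^{1/z}}\big(C^{1/z}+\mathrm{OPT}^{1/z}\big).
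$$

## Discussion

For two groups, replacing a table of assignments by a mixture posterior loses a constant factor, and in the worst case any blind rule loses as much. The order of this factor is sharp, but we have not optimized the numerical constants or run experiments. As is usual in approximation results, some clusters may be empty.

Two questions remain open. First, the space in Theorem 8 is a general metric space, and we do not know whether Gaussian mixtures with free means have a constant loss for three groups. Second, Proposition 1 bounds $a_{1,k}/a_{2,k}$ from one side in every cluster. We do not know whether a single location mixture can bound it from both sides at constant cost.

## References

- Aurenhammer, F.; Hoffmann, F.; Aronov, B. 1998. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.
- Backurs, A.; Indyk, P.; Onak, K.; Schieber, B.; Vakilian, A.; Wagner, T. 2019. Scalable fair clustering. *ICML*.
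- Bera, S.; Chakrabarty, D.; Flores, N.; Negahbani, M. 2019. Fair algorithms for clustering. *NeurIPS*.
- Calinescu, G.; Karloff, H.; Rabani, Y. 2005. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34.
- Cheng, K.; Mo, G.; Song, S.; Ding, H. 2026. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974.
- Chierichetti, F.; Kumar, R.; Lattanzi, S.; Vassilvitskii, S. 2017. Fair clustering through fairlets. *NeurIPS*.
- Ciosmak, K. 2021. Optimal transport of vector measures. *Calc. Var. PDE* 60.
- Divol, V.; Gaucher, S. 2024. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.
- Ekeland, I. 1974. On the variational principle. *J. Math. Anal. Appl.* 47.
- Fefferman, C.; Shvartsman, P. 2018. Sharp finiteness principles for Lipschitz selections. arXiv:1801.00325.
- Kalai, A.; Vempala, S. 2005. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71.
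- Kim, K.; Lee, J.; Park, S.; Kim, Y. 2025. Fair clustering via alignment. *ICML*.
- Kjærsgaard, R.; Parviainen, P.; Saurabh, S.; Kundu, M.; Clemmensen, L. 2024. Fair soft clustering. *AISTATS*.
- Klartag, B. 2017. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249.
- Lee, K.; Jeong, H.; Kim, K.; Lee, K.; Kim, Y. 2026. Covariance-induced fairness gap penalty for subgroup-fair clustering. arXiv:2607.18119.
- Li, Y.; Long, P.; Srinivasan, A. 2001. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62.
- Lipton, Z.; McAuley, J.; Chouldechova, A. 2018. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*.
- Neal, R.; Hinton, G. 1998. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.
- Park, J.; Kim, K.; Lee, J.; Kim, Y. 2026. Fair model-based clustering. arXiv:2602.21509.
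- Soberón, P. 2012. Balanced convex partitions of measures in $\mathbb R^d$. *Mathematika* 58.
- Ziko, I.; Yuan, J.; Granger, E.; Ben Ayed, I. 2021. Variational fair clustering. *AAAI*.

# Appendix

Symbols introduced inside a proof are local to that proof.

## Auxiliary Definitions & Lemmas

For a location mixture and *prices* $p\in[0,\infty)^K$, define

$$
\varphi(x)=-\tau\log\sum_k\pi_k\exp\big(-(\rho(x,\mu_k)^z+p_k)/\tau\big).
$$

Let $\psi$ be the posterior whose weights are proportional to $\pi_ke^{-p_k/\tau}$. Unless prices are mentioned, $p=0$, in which case $\ell_s=-\mathbb E_s\varphi/\tau$.

**Lemma 10.** *(a) $\varphi(x)\ge\sum_k\psi_k(x)\rho(x,\mu_k)^z$. (b) $\varphi^{1/z}$ is $1$-Lipschitz. (c) If $\boldsymbol\pi$ is uniform, then $\varphi(x)\le\min_k\rho(x,\mu_k)^z+\tau\log K+\max_kp_k$.*

*Proof.* We use the variational formula underlying EM (Neal and Hinton 1998). For a probability vector $q$ supported in the support of $\boldsymbol\pi$, put $c_q=\sum_kq_kp_k+\tau\,\mathrm{KL}(q\|\boldsymbol\pi)\ge0$. Direct substitution gives

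$$
\sum_kq_k\rho(x,\mu_k)^z+c_q=\varphi(x)+\tau\,\mathrm{KL}(q\|\psi(x)).
$$

So $\varphi(x)$ is the minimum of the left side, attained at $q=\psi(x)$. This proves (a). For fixed $q$, the $z$th root of the left side is $1$-Lipschitz in $x$, by the triangle and Minkowski inequalities. A minimum of such functions is $1$-Lipschitz, which proves (b). For (c), keep only the term of a nearest center in the definition of $\varphi$. ∎

**Lemma 11.** *Let $M=2$. There are a coupling $(X_1,X_2)$ of $P_1$ and $P_2$ and an event $\mathcal E$ of probability at least $1-\gamma$ such that*

$$
\mathbb E\big[\rho(X_1,X_2)^z\,\mathbb I_{\mathcal E}\big]\le\mathrm{OPT}_\gamma/(w_1w_2).
$$

*In particular, $W^z\le\mathrm{OPT}/(w_1w_2)$.*

*Proof.* Take a clustering attaining $\mathrm{OPT}_\gamma$, and let $C_s$ be its average cost on group $s$. Couple labels $Z_1\sim a_1$ and $Z_2\sim a_2$ so that $\mathcal E=\{Z_1=Z_2\}$ has probability at least $1-\gamma$. Draw $X_s$ from group $s$, conditionally on its label being $Z_s$.

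On $\mathcal E$ the two points share a center. By the triangle, Minkowski and Cauchy–Schwarz inequalities, the expectation is at most

$$
(C_1^{1/z}+C_2^{1/z})^z\le(\sqrt{C_1}+\sqrt{C_2})^2\le(w_1C_1+w_2C_2)\Big(\frac1{w_1}+\frac1{w_2}\Big)=\frac{\mathrm{OPT}_\gamma}{w_1w_2}.\qquad∎
$$

## Proof of Theorem 2

For any location mixture, put

$$
R_s=(\mathbb E_s\varphi)^{1/z},\qquad H=R_1^z-(1-\varepsilon)R_2^z=-\tau L_\varepsilon,\qquad D=R_1-R_2 .
$$

Let $(X_1,X_2)$ be an optimal coupling of $P_1$ and $P_2$. By Lemma 10(b),

$$
|D|\le\big\|\varphi^{1/z}(X_1)-\varphi^{1/z}(X_2)\big\|_{L^z}\le W .
$$

Write $\beta=W/\varepsilon$, and mark the quantities of $\Theta_0$ by a superscript $0$. The hypothesis says that $H\le H^0$.

If $z=1$, then $H=\varepsilon R_2+D=\varepsilon R_1+(1-\varepsilon)D$. So $|H/\varepsilon-R_s|\le\beta$ for both $s$, and hence $R_s\le R_s^0+2\beta$.

If $z=2$, then

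$$
H=\varepsilon R_2^2+2DR_2+D^2=\varepsilon R_1^2+(1-\varepsilon)(2DR_1-D^2).
$$

Since $D^2/\varepsilon\le\beta^2$, we have $|H/\varepsilon-R_s^2|\le2\beta R_s+\beta^2$ for both $s$. Equivalently,

$$
(R_s-\beta)^2-2\beta^2\le H/\varepsilon\le(R_s+\beta)^2 .
$$

Apply the left inequality to $\Theta$ and the right one to $\Theta_0$. This gives

$$
(R_s-\beta)^2\le(R_s^0+\beta)^2+2\beta^2\le(R_s^0+2\beta)^2 .
$$

In both cases, $R_s\le R^0_s+3\beta$ for each group. Minkowski's inequality with weights $w_1,w_2$, together with Lemma 10(a) and (c), now gives

$$
\mathrm{Cost}(\Theta)^{1/z}\le(\mathbb E\varphi)^{1/z}\le(C_0+\tau\log K)^{1/z}+3W/\varepsilon. \tag{2}
$$

This proves (1). The second claim follows from $C_0\le\alpha\,\mathrm{OPT}$, Lemma 11 and Proposition 1. For the last claim, maximize $L_\varepsilon$ over $\boldsymbol\pi$ with the centers fixed. ∎

## Proof of Theorem 3

Choose a multiple $n$ of $16$ with $1/(4\varepsilon)\le n\le1/(2\varepsilon)$. For $0\le j\le2n$ let $m_j=\min(j,2n-j)$, so that $\sum_jm_j=n^2$. Let $P_1$ put mass $m_j/n^2$ at $j-\frac12$, and let $P_2$ put the same mass at $j+\frac12$. Any rational group proportions can be realized by repeating points.

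Take $K=2n-1$. Let cluster $j$ consist of the group-1 data at $j-\frac12$ and the group-2 data at $j+\frac12$, with its center at the location of the larger group. This clustering is perfectly fair, so $\mathrm{OPT}\le\min(w_1,w_2)\le2w_1w_2$.

Now take a blind clustering with $\Gamma\le\varepsilon$, and let $S=\{k:\mu_k<n\}$. For $0\le i<n$, let $e_i$ be the probability that the point $i+\frac12$ is assigned outside $S$. For $n\le i<2n$, let $e_i$ be the probability that it is assigned into $S$. At this point, $P_1-P_2$ has mass $n^{-2}$ if $i<n$, and mass $-n^{-2}$ otherwise. Hence

$$
\frac1{2n}\ge a_1(S)-a_2(S)=\frac{n-\sum_ie_i}{n^2},\qquad\text{so}\qquad\sum_ie_i\ge\frac n2 .
$$

Discard the $n/4$ locations within distance $n/16$ of $0$, $n$ or $2n$. The remaining $e_i$ sum to at least $n/4$. Each remaining location has mass at least $1/(16n)$ under both groups, and lies at distance at least $n/16$ from $n$. Therefore

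$$
\mathrm{Cost}\ge\frac n4\cdot\frac1{16n}\Big(\frac n{16}\Big)^z\ge\frac{(64\varepsilon)^{-z}}{64}.
$$

Comparing this with $\mathrm{OPT}\le2w_1w_2$ proves the theorem. ∎

## Proofs of Corollaries 4 and 5

*Corollary 4.* Up to a constant depending only on $d$, the average Gaussian log-likelihood is $-\frac d2\log\tau-\mathbb E\varphi/\tau$. Put $U=(\sqrt{\mathrm{OPT}}+3W/\varepsilon)^2$. Take optimal $K$-means centers, $\tau=4U/d$, and weights maximizing $L_\varepsilon$. This mixture is feasible by Proposition 1. By (2), it has $\mathbb E\varphi\le2U+2\tau\log K$. Its log-likelihood is therefore at least

$$
-\tfrac d2\log(4U/d)-\tfrac d2-2\log K .
$$

We may assume $\mathrm{Cost}(\hat\Theta)>0$. By Lemma 10(a) and maximization over $\tau$, the log-likelihood of $\hat\Theta$ is at most $-\frac d2\log(2\,\mathrm{Cost}(\hat\Theta)/d)-\frac d2$. Comparing the two bounds gives $\mathrm{Cost}(\hat\Theta)\le2UK^{4/d}$. Lemma 11 completes the proof. ∎

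*Corollary 5.* For each $\tau$, take weights maximizing $L_\varepsilon$. Along a sequence $\tau\to0$, the numbers $-\tau\log\pi_k$ converge to some $p_k\in[0,\infty]$ with $\min_kp_k=0$, and the posteriors at the data converge to some $\mathcal A$ with $\Gamma\le\varepsilon$. Moreover, $\varphi(x_i)\to\min_k\{\|x_i-\mu_k\|^2+p_k\}$, and $\mathcal A(i)$ is supported on the minimizers. Assign $x_i$ to any index in this support. Since $p_k\ge0$, the cost bound follows from (2).

Join datum $i$ to cluster $k$ whenever $\mathcal A(i)_k>0$. Suppose this bipartite graph has a cycle $i_1,k_1,\dots,i_r,k_r$. Summing the ties around the cycle gives

$$
\sum_{j=1}^r\langle x_{i_j}-x_{i_{j+1}},\mu_{k_j}\rangle=0,\qquad i_{r+1}=i_1 .
$$

This is one of finitely many nontrivial linear equations in the centers. So for almost all centers the graph is a forest. If $m$ data have degree at least two, then $2m\le m+K-1$. Thus at most $K-1$ data are rounded, and each changes $\Gamma$ by at most $1/\min(N_1,N_2)$. ∎

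## Proof of Theorem 7

**Sampling.** We use the following result of Li et al. (2001). For a class of $[0,1]$-valued functions of pseudo-dimension $v$, a sample of size $O((v+\log(1/\delta))/t^2)$ estimates all expectations within $t$, with probability at least $1-\delta$.

Fix $\tau$ and write $f_k=f(\cdot;\mu_k)$. The inequality $\sum_{k\in S}\psi_k(x)>y$ is equivalent to

$$
\sum_{k\in S}\pi_kf_k(x)-\sum_k\pi_k\,yf_k(x)>0 .
$$

This is a homogeneous linear inequality in the $2K$ functions $f_k(x)$ and $yf_k(x)$. So the class of functions $\sum_{k\in S}\psi_k$, indexed by $(\boldsymbol\pi,S)$, has pseudo-dimension at most $2K$. By a union bound, with probability at least $1-\delta$ we have $|\hat a_s(S)-a_s(S)|\le\varepsilon/8$ for all $s,\boldsymbol\pi,S$ and the first $J$ scales. We work on this event.

**Output.** Represent the current weights by uniform weights together with prices $p$, and write $\varphi_p$ for the corresponding function $\varphi$. An update adds $\varepsilon\tau$ to the prices in $S$. Thus $0\le p_k\le T\varepsilon\tau=\Lambda$, and also $\tau\log K\le\Lambda$.

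If the algorithm returns at one of the first $J$ scales, then $\Gamma\le\gamma+\varepsilon$. By Lemma 10, we also have $\mathrm{Cost}\le C_0+2\Lambda\le C_0+4\Lambda^*$.

**Termination.** The $J$th scale has $\Lambda\ge\Lambda^*$. Suppose that all $T$ tests fail at this scale, and let $F(p)=\mathbb E_1\varphi_p-\mathbb E_2\varphi_p$.

In the direction $\mathbb I_S$, the first derivative of $\varphi_p(x)$ is $q=\sum_{k\in S}\psi_k(x)$. The second derivative is $-q(1-q)/\tau\in[-1/(4\tau),0]$. A failed test implies $a_1(S)-a_2(S)\ge\gamma+\varepsilon/2$. So each update increases $F$ by at least $\varepsilon\tau(\gamma+\varepsilon/2)-\varepsilon^2\tau/8$, and the final prices satisfy

$$
F(p)-F(0)\ge\Lambda(\gamma+3\varepsilon/8). \tag{3}
$$

On the other hand, $g=\varphi_p-\varphi_0$ takes values in $[0,\Lambda]$. With the coupling of Lemma 11,

$$
F(p)-F(0)\le\gamma\Lambda+\mathbb E\big[(g(X_1)-g(X_2))\,\mathbb I_{\mathcal E}\big],\qquad
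\mathbb E\big[\rho(X_1,X_2)^z\,\mathbb I_{\mathcal E}\big]\le\frac{\varepsilon^z\Lambda}{400}.
$$

If $z=1$, then $g$ is $2$-Lipschitz, so the first expectation is at most $\varepsilon\Lambda/200$.

If $z=2$, then Lemma 10(b) and the inequality $a^2-b^2\le2a(a-b)$ give

$$
g(X_1)-g(X_2)\le2\rho(X_1,X_2)\Big(\sqrt{\varphi_p(X_1)}+\sqrt{\varphi_0(X_2)}\Big).
$$

By Lemma 10(c), $\mathbb E_s\varphi_0\le\mathbb E_s\varphi_p\le C_0/w_s+2\Lambda\le3\Lambda$. By Cauchy–Schwarz, the first expectation is at most $4\cdot\frac{\varepsilon\sqrt\Lambda}{20}\cdot\sqrt{3\Lambda}<0.35\,\varepsilon\Lambda$.

Both cases contradict (3). ∎

## Proof of Theorem 8

It suffices to treat $z=1$. For $z=2$, replace $\rho$ by the metric $\sqrt\rho$, which gives the same costs and posteriors.

The space is a bounded perturbation of a tree metric. From any given center, the three groups see different levels of the tree. We show that a center can draw comparable mass from all three only in a small part of the tree.

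**Construction.** Let $n\ge3$, $B=540n$ and $D=4(64n^2)^{2B(n+5)}$. A *leaf* is a sequence $u=(u_1,\dots,u_{n+1})\in[B]^n\times[D]$, and $u_{n+1}$ names its *tree*. Let $K=DB^n$ be the number of leaves. Let $h(u,t)$ be the largest index at which $u$ and $t$ differ, with $h(u,u)=0$. This is an ultrametric.

Let $\mathcal X$ consist of all pairs $(u,s)$ with $u$ a leaf and $s\in\mathbb Z_3$. Each pair occurs once in the data, with attribute $s$. For distinct $x=(u,s)$ and $y=(t,r)$, their *level* $j$ is the least integer with

$$
j\ge\max\{h(u,t),1\},\qquad j\equiv s+r\pmod 3 .
$$

The pair is *far* if $j>n$. A point has level $0$ with itself. For distinct points, set

$$
\rho(x,y)=\begin{cases}4+j+\dfrac{u_j+t_j}{2B},&j\le n,\\[4pt] n+5,&j>n.\end{cases}
$$

This function is symmetric. Far pairs have $n-1\le h\le n+1$, so all distinct pairs satisfy $4\le\rho-h\le8$. The triangle inequality for $\rho$ therefore follows from that for $h$. Sending $(u,s)$ to the center $(u,0)$ proves (i).

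For (ii), consider a location mixture with $\mathrm{Cost}\le n/300$. We will show that $\Gamma>1/10$. This suffices, because $n\le\log K=O(n^2\log n)$.

Merging components with equal centers preserves the cost and does not increase $\Gamma$. So we may index the weights as $\pi_y$, $y\in\mathcal X$. Put $Z(x)=\sum_y\pi_ye^{-\rho(x,y)/\tau}$. Far assignments carry at most $1/300$ of the total mass, and hence at most $1/100$ of each group.

**Step 1: the scale is small.** At least half of the trees have total weight at most $2/D$. For $x$ in such a tree, the centers that are not far contribute at most $2/D$ to $Z(x)$. The far centers contribute at least $\frac12e^{-(n+5)/\tau}$. If this were at least $2/D$, far assignments would carry at least $1/4$ of the mass. Hence $e^{(n+5)/\tau}>D/4$, that is,

$$
e^{1/(2B\tau)}>64n^2. \tag{4}
$$

**Step 2: decomposition by level.** Fix a center $y=(t,r)$. Let $\nu_s(y)$ be the $P_s$-mass assigned to $y$ by points that are not far from $y$. Say that level $j\in[n]$ *belongs* to the group $s\equiv j-r$, and that level $0$ belongs to group $r$. Each group owns at most $n$ levels. Define $g_0(y)=\pi_y/(KZ(y))$ and, for $j\in[n]$ belonging to $s$,

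$$
g_j(y)=\frac{\pi_y}K\sum_{u:\,h(u,t)\le j}\frac{\exp\big(-(4+j+\frac{u_j+t_j}{2B})/\tau\big)}{Z(u,s)} .
$$

A far point contributes to none of these quantities. Any other point contributes exactly its assigned mass at its own level. It also contributes at the higher levels of its group, and each such contribution is at most $e^{-2/\tau}\le\frac12$ times the previous one. Therefore

$$
\nu_s(y)\le\sum_{j\text{ belonging to }s}g_j(y)\le2\nu_s(y). \tag{5}
$$

Write $t_{>j}=(t_{j+1},\dots,t_{n+1})$. The condition $h(u,t)\le j$ means $u_{>j}=t_{>j}$. So for $j\ge1$ there are positive functions $c_{j,r}$ with

$$
g_j(y)=\pi_y\,e^{-t_j/(2B\tau)}\,c_{j,r}(t_{>j}). \tag{6}
$$

**Step 3: balanced centers receive little mass.** Let $\nu^-(y)$ and $\nu^+(y)$ be the minimum and maximum of $\nu_s(y)$ over $s$. Call $y$ *balanced* if $0<\nu^+(y)\le2\nu^-(y)$.

Fix a balanced $y=(t,r)$ and put $m=\nu^-(y)$. By (5), each group owns a level $i$ with $g_i(y)\ge m/(2n)$. Take the largest such level for each group. These three levels are distinct. Call them $j'<j<j''$, and let $s'$ and $s''$ be the groups that own $j'$ and $j''$.

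Let $V$ be the sum of $g_i(y)$ over the levels $i>j$ belonging to $s''$. By (5), both $g_j(y)$ and $V$ lie in $[m/(2n),4m]$. By (6),

$$
\frac{g_j(y)}V=\kappa\,e^{-t_j/(2B\tau)}\in\Big[\frac1{8n},\,8n\Big],
$$

where $\kappa$ depends only on $(j,r,s'',t_{>j})$. By (4), at most one value of $t_j$ satisfies this condition for given $(j,r,s'',t_{>j})$. Call such a value *admissible* for $(j,t_{>j})$. As $r$ and $s''$ vary, there are at most nine admissible values.

Call a leaf $u$ *marked* if $u_i$ is admissible for $(i,u_{>i})$ for some $i\in[n]$. The fraction of marked leaves is at most $9n/B=1/60$.

The levels of group $s'$ above $j'$ contribute at most $n\cdot m/(2n)=m/2$ to $\nu_{s'}(y)$. So at least $m/2$ comes from points $(u,s')$ whose level is at most $j'$. Since $j'<j$, these points have $u_j=t_j$ and $u_{>j}=t_{>j}$, so their leaves are marked.

Summing over balanced centers, and over the three groups, gives $\frac12\sum\nu^-(y)\le3/60$. Hence

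$$
\sum_{y\text{ balanced}}\nu^+(y)\le0.2. \tag{7}
$$

**Step 4: conclusion.** If $y$ is not balanced, then

$$
\nu^+(y)\le2\big(\nu^+(y)-\nu^-(y)\big)=\sum_{\{s,s'\}}|\nu_s(y)-\nu_{s'}(y)|,
$$

where the sum runs over the three pairs of groups. The bound on far assignments gives $\sum_y|\nu_s(y)-\nu_{s'}(y)|\le2\Gamma+0.02$ for each pair. It also gives $\sum_y\nu^+(y)\ge0.99$. Together with (7), this yields $0.99\le0.2+6\Gamma+0.06$. Hence $\Gamma>1/10$. ∎

## Proof of Theorem 9

Let $a_s^0$ be the cluster distribution of group $s$ under $\Theta_0$, viewed as a measure on the centers. Let $\nu$ be the distribution of the assigned center in an optimal perfectly fair clustering, which is the same for all groups. Couple both to $P_s$ through their assignments. By Lemma 10 and Jensen's inequality, the $1$-Wasserstein distance between $a_s^0$ and $\nu$ is at most

$$
V=\frac{C^{1/z}+\mathrm{OPT}^{1/z}}{(\min_sw_s)^{1/z}} .
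$$

Put $b=2V/\varepsilon$. Let $\mathcal Q$ be the compact convex set of row-stochastic matrices with

$$
\sum_lQ_{kl}\,\rho(\mu_k,\mu_l)^z\le\big(2b(M+1)\big)^z\qquad\text{for all }k .
$$

By Minkowski's inequality, every $Q\in\mathcal Q$ satisfies the claimed cost bound. Minimizing the cost over $Q$ subject to $\Gamma\le\varepsilon$ is a linear program. So it suffices to show that some $Q\in\mathcal Q$ has $\Gamma\le\varepsilon$.

Let $\mathcal L$ be the convex hull of the $K\times M$ matrices $\mathbb I_S(e_s-e_{s'})^\top$, where $e_s$ is the $s$th unit vector. Then

$$
\Gamma(Q)=\max_{\lambda\in\mathcal L}\sum_{s,k,l}a^0_{s,k}Q_{kl}\lambda_{ls}. \tag{8}
$$

By the minimax theorem, it is enough to make this sum at most $\varepsilon$ for each fixed $\lambda\in\mathcal L$. Every row of $\lambda$ sums to zero, and the numbers $m_s=\max_l|\lambda_{ls}|$ satisfy $\sum_sm_s\le2$. Define $v_l\in[-1,1]^M$ by $v_{ls}=\lambda_{ls}/m_s$, with $0/0=0$.

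We construct a Lipschitz selection of Steiner-point type (see Fefferman and Shvartsman 2018), using a random perturbation as in Kalai and Vempala (2005). Let $\xi_1,\dots,\xi_M$ be independent with density $e^{-|t|/b}/(2b)$. Put

$$
G(x,\xi)=\max_l\{\langle\xi,v_l\rangle-\rho(x,\mu_l)\},
$$

and let $l(x,\xi)$ be the smallest maximizer. For almost every $\xi$, we have $\partial G/\partial\xi_s=v_{l(x,\xi),s}$. Integration by parts gives

$$
u_s(x):=\mathbb E_\xi\,\lambda_{l(x,\xi),s}=\frac{m_s}b\,\mathbb E_\xi\big[G(x,\xi)\operatorname{sign}(\xi_s)\big].
$$

Since $G$ is $1$-Lipschitz in $x$, the function $u_s$ is $(m_s/b)$-Lipschitz. Also $\sum_su_s=0$.

Set $Q_{kl}=\Pr\{l(\mu_k,\xi)=l\}$. Comparing the maximizer with the index $k$ gives $\rho(\mu_k,\mu_{l(\mu_k,\xi)})\le2\|\xi\|_1$. Since $\mathbb E_\xi\|\xi\|_1^2=b^2M(M+1)$, we have $Q\in\mathcal Q$. For this $Q$, the sum in (8) equals

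$$
\sum_s\int u_s\,da_s^0=\sum_s\int u_s\,d(a_s^0-\nu)\le\frac Vb\sum_sm_s\le\varepsilon .\qquad∎
$$
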